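# Rescaling and the Word Length of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden neurons of a ReLU network can be rescaled without changing its function. We ask how many bits per weight are needed when this freedom is used. Biases stay in full precision. Errors are measured against the *gain* of the network, its largest Lipschitz constant over all biases, which can be exponentially smaller than the product of the spectral norms in every rescaling.

For fully connected networks of depth $q$ and width $n$, we prove that Equi-normalization followed by stochastic rounding to floats of $O(\log(q/\varepsilon)+\log\log n)$ bits gives relative error $\varepsilon$ on all inputs at once, with any fixed confidence. If the Jacobian of every activation pattern is to be preserved in Euclidean norm, no number format improves on this by more than a constant factor, and fixed point needs $\Theta(\log(nq/\varepsilon))$ bits. For the same Jacobian error, a fixed layered architecture and almost all weights, we also find the exact fraction of the bits that rescaling saves as $\varepsilon\to0$. It is the inverse of the fractional arboricity of the network graph.

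## 1 Introduction

Trained networks are often stored with eight bits per weight or fewer. Three devices recur in practice: channel rescaling (Nagel et al., 2019; Meller et al., 2019), short floating-point formats (Micikevicius et al., 2022) and stochastic rounding (Gupta et al., 2015).

The first rests on the symmetry studied by Stock et al. (2019). Their algorithm, Equi-normalization (ENorm), converges to the member of a rescaling class with the least $\ell_p$ energy. They ask whether this member is the best one for training. We study what the choice of a member can achieve for storage.

The usual guarantees that cover every input involve the product of the layer norms or the path norm. Both ignore cancellations between layers. They can overestimate the sensitivity of a network exponentially in the depth, and the resulting word length is then linear in the depth.

We replace them by the gain, which is the smallest Lipschitz bound that can be read from the weights alone. The obstacle is that the gain weighs each layer in norms determined by all the other layers, and these norms can be far from Euclidean. We show that a single stochastic rounding of a layer is accurate in all such norms simultaneously.

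The gain is still a worst case over activation patterns, and it may be much larger than the Lipschitz constant for one given set of biases. Our lower bounds concern approximations that preserve the Jacobian of each pattern.

Our results, with biases kept in full precision, are the following.

- A mantissa of $\log_2(q/\varepsilon)+\frac12\log_2\log(nq)+O(1)$ bits gives error $\varepsilon$ relative to the gain for every fully connected network. After ENorm, the whole word has $O(\log(q/\varepsilon)+\log\log n)$ bits (Theorem 1).
- The tool is a sharp random matrix inequality that holds for all row and column scalings at once (Theorem 2).
- The mantissa bound extends to convolutions and skip connections, with no dependence on the image size (Theorem 3).
- For Euclidean norms, this word length is optimal up to a constant factor among all formats. Fixed point is exponentially worse in its dependence on the width (Theorem 4).
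- For almost all weights on a fixed layered graph of fractional arboricity $\alpha$, the best $m$-bit network has error $2^{-(\alpha/(\alpha-1)+o(1))m}$ (Theorem 5).

Section 2 discusses earlier work. Section 3 treats fully connected networks and Section 4 convolutional ones. Section 5 gives the lower bounds and the high-precision limit. The proofs are in the appendices.

## 2 Related work

**Rescaling.** Neyshabur et al. (2015) and Stock et al. (2019) use rescaling for optimization. Nagel et al. (2019) and Meller et al. (2019) use it to equalize weight ranges before quantization, and we borrow bias correction from the former. Gribonval et al. (2023) show that rescaling can also improve precision. They quantize rank-one matrices optimally and report experimental storage savings of up to 30% on butterfly factorizations.

**Error bounds.** Gonon et al. (2023) bound the uniform quantization error through norms of the layers, and Gonon et al. (2025) give a rescaling-invariant bound through path products. The guarantees of Lybrand and Saab (2021) use calibration data. Connolly et al. (2021) analyze stochastic rounding in numerical linear algebra.

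**The gain.** This quantity is also called the formal global Lipschitz constant (Wang et al., 2022). It is NP-hard to compute (Scaman and Virmaux, 2018). With one hidden layer and Euclidean norms, a theorem of Tselishchev (2025) shows that it is comparable to the best rescaled product of spectral norms.

**Random matrices.** Random signs increase the spectral norm of a matrix by a factor $O(\log^{1/4}n)$ in expectation (Seginer, 2000). Adamczak et al. (2024) estimate $\ell_p\to\ell_r$ norms of structured random matrices up to logarithmic factors.

**Positioning.** Known spectral estimates already give a short mantissa when the error is measured against the product of spectral norms. Theorem 1 obtains it against the gain, at every depth, and also bounds the exponent range. This requires one estimate valid for all absolute norms, which to our knowledge is new. Theorem 5 gives the exact asymptotic size of the effect observed by Gribonval et al. Its proof borrows a device from the study of integers in almost all short intervals: one short factor supplies cancellation, and a mean value theorem handles the rest (see Matomäki and Radziwiłł, 2016).

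## 3 Rescaling and rounding

### 3.1 Notation and definitions

A network has $q\ge2$ weight matrices $W_k\in\mathbf R^{n_{k-1}\times n_k}$, with $n_0,\dots,n_q\le n$, and biases $b_k$. On a row vector $y_0=x$ it computes $y_k=\sigma(y_{k-1}W_k+b_k)$ for $k<q$, where $\sigma$ is the ReLU. Its output is $f_{W,b}(x)=y_{q-1}W_q+b_q$. The input and output spaces carry arbitrary, possibly different, $\ell_s$ norms with $1\le s\le\infty$.

A *rescaling* replaces $W_k$ by $D_{k-1}^{-1}W_kD_k$ and $b_k$ by $b_kD_k$, where the $D_k$ are positive diagonal matrices and $D_0,D_q$ are identities. It preserves $f_{W,b}$.

**Definition 1.** *Gates* are diagonal matrices $\Lambda_1,\dots,\Lambda_{q-1}$ with entries in $[0,1]$. Put $J_\Lambda(W)=W_1\Lambda_1W_2\cdots\Lambda_{q-1}W_q$. The *gain* and the *distance* are given by the operator norms
$$G(W)=\max_\Lambda\|J_\Lambda(W)\|,\qquad d(W,V)=\max_\Lambda\|J_\Lambda(W)-J_\Lambda(V)\|.$$

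Both are invariant under rescaling. By convexity in each gate, both maxima are attained at binary gates.

Divided differences of $\sigma$ lie in $[0,1]$, so $f_{W,b}$ is $G(W)$-Lipschitz. Conversely, suitable biases produce any binary pattern near $x=0$. Hence $G(W)=\max_b\operatorname{Lip}(f_{W,b})$.

For example, take $W_1=(1,1)$, $W_q=(1,-1)^\top$ and $W_k=(1,-1)^\top(1,1)$ in between. Then $J_\Lambda$ is a product of differences of two gates, so $G=1$. In any rescaling, hidden layer $k$ contributes $\|D_k\|_F\|D_k^{-1}\|_F\ge2$ to the product of spectral norms. This product is therefore at least $2^{q-1}$, which is also the $\ell_1$ path norm.

Like Stock et al., we assume that each hidden neuron lies on an input-output path of nonzero weights. Other neurons can be deleted without changing any $J_\Lambda$.

### 3.2 Objective: copies in a short format

**Definition 2.** Weights $V$ of the same shape as $W$ form an *$\varepsilon$-copy* of $W$ if $d(W,V)\le\varepsilon$ and, for every choice of biases $b$, there are biases $\hat b$ such that
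$$\|f_{V,\hat b}(x)-f_{W,b}(x)\|\le\varepsilon\|x\|\quad\text{for all }x.$$

This property is unchanged when either network is rescaled, and errors add along a chain of copies.

A *format* is a finite set $\mathbb F\subset\mathbf R$, and its *word length* is $\log_2|\mathbb F|$. The *$m$-bit floats* are $0$ and the numbers $\pm(1+j2^{-m})2^e$, with $e\in\mathbf Z$ and integers $0\le j<2^m$. For powers of two $\tau<\Omega$, the format $\mathbb F(m,\tau,\Omega)$ consists of $0$ and the $m$-bit floats with magnitude in $[\tau,\Omega]$. Its word length is at most $m+\log_2\log_2(\Omega/\tau)+2$.

### 3.3 The algorithm

We consider two rescalings.

- **Gain normalization.** For neuron $j$ of hidden layer $k$, let $F_j$ be the maximum of $|(xW_1\Lambda_1\cdots W_k)_j|$ over all gates and $\|x\|\le1$. Rescale so that every $F_j$ equals 1.
- **ENorm.** Fix $1\le p<\infty$. Take any rescaling whose energy $\sum_{k,i,j}|W_k[i,j]|^p$ is at most twice the minimum. By Theorem 1 of Stock et al. (2019), ENorm reaches one after finitely many cycles.

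> **Algorithm 1: Rescale and round**
>
> 1. Rescale $W$.
> 2. Set every weight of magnitude below $\tau$ to zero.
> 3. Independently round each weight to one of the two adjacent $m$-bit floats, with the probabilities that preserve its mean.

### 3.4 Accuracy

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and*
$$m=\Big\lceil\log_2\Big(800\,q\,\varepsilon^{-1}\sqrt{\ln(4nq/\delta)}\Big)\Big\rceil.$$

1. **Gain normalization.** *Assume $G(W)\le1$. Let $\tau$ be the largest power of two not exceeding $\varepsilon/(4qn^2)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-copy of $W$ in $\mathbb F(m,\tau,1)$. The word length is at most*
$$\log_2\frac q\varepsilon+\frac12\log_2\ln\frac{4nq}\delta+\log_2\log_2\frac{8qn^2}\varepsilon+13.$$
2. **ENorm.** *Let $G(W)$ be arbitrary, and let $\omega$ be the largest weight magnitude after ENorm. Let $\Omega$ be the least power of two that is at least $\omega$, and $\tau$ the largest not exceeding $\frac14\varepsilon\omega(2qn^3)^{-q-1}$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon G(W)$-copy of $W$ in $\mathbb F(m,\tau,\Omega)$. The word length is $O(\log(q/\varepsilon)+\log\log(4n/\delta))$.*
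3. **Fixed point.** *In the setting of part 1, rounding the rescaled weights to the nearest multiples of $\tau$ gives an $\varepsilon$-copy with word length at most $\log_2(qn^2/\varepsilon)+5$.*

Part 2 uses no data and never computes the gain. Its proof needs only $\omega\le2qn^2G(W)^{1/q}$, which a linear-time rescaling also ensures. Going forward, scale each hidden neuron so that its largest incoming magnitude is 1. The largest magnitude $M$ in the last layer is then the magnitude of a path product, so $M\le G(W)$. Rescaling whole layers makes every layer's maximum $M^{1/q}$.

The main difficulty is the third step of the algorithm. For a matrix $A$, write $\|A\|_\square=\max_{S,T}|\sum_{i\in S,j\in T}A_{ij}|$ for its cut norm.

**Theorem 2.** *Let $W$ be a real matrix with at most $n$ rows and $n$ columns, and let $\delta\in(0,1)$. Let $\xi_{ij}\in[-1,1]$ be independent and centered. With probability at least $1-\delta$, all real vectors $u,v$ satisfy*
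$$\Big|\sum_{i,j}\xi_{ij}W_{ij}u_iv_j\Big|\le200\sqrt{\ln(4n/\delta)}\;\big\|\operatorname{Diag}(u)\,W\operatorname{Diag}(v)\big\|_\square.\tag{1}$$
*The order $\sqrt{\ln n}$ cannot be improved.*

Call a norm absolute if it depends only on the magnitudes of the coordinates. On the event (1), the noise matrix $(\xi_{ij}W_{ij})$ has at most $200\sqrt{\ln(4n/\delta)}$ times the operator norm of $W$, for every pair of absolute norms. A layer can thus be rounded without knowing the network in which it will be used.

### 3.5 Handling biases

We correct the biases so that the pre-activations at $x=0$ do not move. In particular, a bias-free network stays bias-free.

**Lemma 1.** *Any $V$ of the same shape as $W$ is an $\mathcal L$-copy of $W$, where*
$$\mathcal L=\mathcal L(W,V)=\sum_{k=1}^qG(V_1,\dots,V_{k-1},\,V_k-W_k,\,W_{k+1},\dots,W_q).$$

*Proof.* The bound on $d$ follows by telescoping. For the functions, let $c_k$ and $y_k^0$ be the pre-activations and activations of $(W,b)$ at $x=0$. Give any weights $U$ the biases $c_k-y^0_{k-1}U_k$. Then $z_k=y_k-y_k^0$ satisfies $z_0=x$ and
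$$z_k=\sigma(c_k+z_{k-1}U_k)-\sigma(c_k)=z_{k-1}U_k\Lambda_k$$
for some gates depending on $x$. Changing $U_k$ by $\Delta$ changes the pre-activation of layer $k$ by $z_{k-1}\Delta$. This change reaches the output through the later weights and through divided differences of $\sigma$. The output therefore moves by at most $G(U_1,\dots,\Delta,\dots,U_q)\|x\|$. Now replace the layers one at a time. ∎

## 4 Extension to CNNs

Theorem 2 holds for all $u,v$ at once, so a rounded matrix can be reused at any number of places.

We now allow edges from any layer to any later layer. The matrix $J_\Lambda$ is the input-output map obtained by dropping the biases and replacing each ReLU by its own gate. Definitions 1 and 2 carry over, with one bias per neuron.

Suppose that each layer is divided into *groups* of at most $n$ neurons. A *block* is a matching between groups of two given layers, such that all matched pairs are joined by the same weight matrix.

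**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$, and suppose that the edges to be rounded are partitioned into $K$ blocks. Stochastically round the matrix of each block to $m$-bit floats with unrestricted exponent, where*
$$m=\Big\lceil\log_2\Big(6400\,K\varepsilon^{-1}\sqrt{\ln(4nK/\delta)}\Big)\Big\rceil.$$
*With probability at least $1-\delta$, the result is an $\varepsilon G(W)$-copy of $W$.*

**Convolutional layers.** The groups are the pixels, and $n$ bounds the number of channels. With any stride and zero padding, each kernel offset is one block. Thus $q$ layers of $3\times3$ convolutions have $K=9q$.

**Skip connections.** A learned $1\times1$ shortcut adds one block. An identity shortcut is already representable and adds none.

## 5 Optimality

### 5.1 The worst case

Call a format *sufficient* for $(n,q,\varepsilon)$ if every fully connected $W$ of depth $q$, with widths at most $n$ and $G(W)\le1$, is within distance $\varepsilon$ of weights of the same shape in that format. Those weights may be chosen in any way.

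**Theorem 4.** *Use Euclidean norms, and let $n\ge16$, $q\ge2$ and $0<\varepsilon\le1/6$. Every sufficient format $\mathbb F$ satisfies the following.*

1. **Width.** *$|\mathbb F|>\frac12\lfloor\log_4n\rfloor$.*
2. **Depth and accuracy.** *$|\mathbb F|\ge(q/(18\varepsilon))^{1/9}$.*
3. **Fixed point.** *If $\mathbb F=\tau\{-Q,\dots,Q\}$, then $Q>\sqrt{(n-1)/8}$.*

*Hence the least sufficient word length is $\Theta(\log(q/\varepsilon)+\log\log n)$ among all formats, and $\Theta(\log(nq/\varepsilon))$ among fixed-point formats.*

### 5.2 The high-precision limit

So far rescaling has only controlled the range of the weights. One can also search the rescaling class for a point that is unusually close to the grid. We determine how close it can be.

Fix a layered architecture, possibly sparse, with edge set $E$ and with every hidden neuron on an input-output path. Merge all input and output neurons into one *root*, which gives a connected multigraph. For $F\subset E$, let $\operatorname{rk}F$ be the size of a largest forest in $F$. The *fractional arboricity* is
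$$\alpha=\max_{\emptyset\ne F\subset E}\frac{|F|}{\operatorname{rk}F}>1.$$
Put $\kappa=\alpha/(\alpha-1)$ and $\mathbb I_m=2^{-m}\mathbf Z\cap[-1,1]$.

**Theorem 5.** *For Lebesgue-almost every $W\in(-1,1)^E$, the following hold as $m\to\infty$.*

1. **Achievability.** *Some $V\in\mathbb I_m^E$ is a $2^{-(\kappa-o(1))m}$-copy of $W$.*
2. **Converse.** *Every $V\in\mathbb I_m^E$ has $d(W,V)\ge2^{-(\kappa+o(1))m}$. The same holds almost everywhere for any prescribed sequence of formats of size $O(2^m)$.*

The word length needed for error $\varepsilon$ is therefore $(1-1/\alpha+o(1))\log_2(1/\varepsilon)$.

**Regular architectures.** Suppose that every hidden neuron has $g$ incoming and $g$ outgoing edges. We show in Appendix C that $\alpha=qg/(q-1)$. For butterfly networks $g=2$ and $\kappa=2q/(q+1)$, so rescaling nearly halves the word length at large depth. For dense layers of width $n$, it saves less than a fraction $1/n$.

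### 5.3 Limitations

The constants in Theorem 1 are too large to justify any particular four-bit or eight-bit format. We give no efficient algorithm for gain normalization or for the search in Theorem 5. Theorem 3 bounds only the mantissa. The lower bounds do not rule out approximating one function $f_{W,b}$ by a network whose neurons play different roles.

## 6 Concluding remarks

Relative to the gain, and for the distance $d$, ENorm and stochastic rounding store every fully connected network in words of optimal order of length. The contribution of rescaling has two parts. It confines the exponents to a short range for every network, and it asymptotically saves a fraction $1/\alpha$ of the bits for almost every network.

**Discussion.** For fixed $q$ and $\varepsilon\le1/6$, the coefficient of $\log_2\log n$ in the optimal word length lies between $1$ and $3/2$. We do not know its value, nor whether the exponent $\kappa$ can be reached in time polynomial in $m$.

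## Appendix A: Proofs of the upper bounds

### A.1 Proof of Theorem 2

Write $\ell=\ln(4n/\delta)$, $A(u,v)=\operatorname{Diag}(u)W\operatorname{Diag}(v)$ and $\langle\xi,A\rangle=\sum\xi_{ij}A_{ij}$.

**Step 1.** We show that, with probability at least $1-\delta$, all $u,v$ satisfy
$$|\langle\xi,A(u,v)\rangle|\le4\sqrt{k\ell}\,\|A(u,v)\|_F,\qquad k=|\operatorname{supp}u|+|\operatorname{supp}v|.\tag{2}$$
We may assume $\|A\|_F=1$, so that $2\le k\le2n$. Fix $k$, the supports and the signs of $u,v$. For each $k$ there are at most $(4n)^k$ such choices.

At most $k^2/4$ entries of $A$ are nonzero. For each of them and each $t\in\{1,\dots,k^2\}$, consider the condition $|A_{ij}|\ge t/k^2$. It is an affine inequality in the $k$ variables $\ln|u_i|$, $\ln|v_j|$. A family of $M$ affine inequalities on $\mathbf R^k$ has at most $\sum_{i\le k}\binom Mi\le(M+1)^k$ truth patterns, and here $M+1\le k^4$.

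Choose one normalized matrix $A(u,v)$ for each pattern that occurs among them. Two matrices with the same pattern differ by at most $1/k^2$ in each entry, hence by at most $1/4$ in entrywise $\ell_1$ norm. For a given $k$ we have chosen at most $(4nk^4)^k\le(64n^5)^k$ matrices, independently of $\xi$.

By Hoeffding's inequality, each chosen matrix has $|\langle\xi,A\rangle|>\sqrt{10k\ell}$ with probability at most $2e^{-5k\ell}$. The total failure probability is at most $\sum_{k\ge2}2(\delta^5/16)^k\le\delta$. Since $\sqrt{10k\ell}+1/4\le4\sqrt{k\ell}$, we obtain (2).

**Step 2.** Assume (2) and fix $A=A(u,v)$. List its rows and columns together in order of decreasing Euclidean norm $r_1\ge r_2\ge\cdots$, and pad this sequence with zeros. Let $A^{(s)}$ retain the entries whose row and column are both among the first $2^s$ of the list. Then $A^{(0)}=0$, and $A^{(s)}=A$ for large $s$.

At stage $s\ge1$, call positions up to $2^{s-1}$ old and positions in $(2^{s-1},2^s]$ new. The difference $A^{(s)}-A^{(s-1)}$ consists of two rectangles: new rows against old or new columns, and old rows against new columns. Each has the form $A(u',v')$ with total support at most $2^s$.

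Their squared Frobenius norms sum to at most $2^{s-1}r_{2^{s-1}}^2$, so their Frobenius norms sum to at most $2^{s/2}r_{2^{s-1}}$. By (2) and the monotonicity of $(r_i)$,
$$|\langle\xi,A\rangle|\le4\sqrt\ell\sum_{s\ge1}2^sr_{2^{s-1}}\le16\sqrt\ell\sum_ir_i.$$

**Step 3.** We use the argument of Littlewood (1930). For independent uniform signs $\zeta_j$, Khintchine's inequality states that $\|a\|_2\le\sqrt2\,\mathbb E|\sum_ja_j\zeta_j|$ (Szarek, 1976). Hence the row norms of $A$ sum to at most
$$\sqrt2\max_{s_i,t_j=\pm1}\sum_{i,j}s_iA_{ij}t_j\le4\sqrt2\,\|A\|_\square.$$
The same holds for the columns. Thus $\sum_ir_i\le8\sqrt2\|A\|_\square$, and $128\sqrt2<200$ gives (1).

**Sharpness.** Repeat each column of a $k\times k$ Hadamard matrix $k2^k$ times, so that $n=k^22^k$. Let the $\xi_{ij}$ be uniform signs. With probability at least $1-ke^{-k}$, each of the $k$ columns has a copy that $\xi$ turns into all ones. Let $v$ select one such copy of each column, and let $u$ be all ones. The left side of (1) is $k^2$, while the cut norm is at most $k^{3/2}$. ∎

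### A.2 Proof of Theorem 1

**Step 1: rounding.** Let $U$ be any weights and $V$ their stochastic rounding to $m$-bit floats. Then $(V_k-U_k)_{ij}=2^{-m}\xi_{ij}(U_k)_{ij}$, with $\xi$ as in Theorem 2. Apply that theorem to each layer with $\delta/q$ in place of $\delta$, and put $\eta=\varepsilon/(4q)$. With probability at least $1-\delta$, for every $k$, row vector $u$ and column vector $v$,
$$|u(V_k-U_k)v|\le\eta\max_{S,T}|uP_SU_kP_Tv|,\tag{3}$$
where $P_S,P_T$ are coordinate projections.

Let $G_k=G(V_1,\dots,V_k,U_{k+1},\dots,U_q)$. Take $\|x\|\le1$ and a column vector $\psi$ of dual norm at most 1. Apply (3) with
$$u=xV_1\Lambda_1\cdots V_{k-1}\Lambda_{k-1},\qquad v=\Lambda_kU_{k+1}\cdots U_q\psi.$$
The projections are absorbed into the adjacent gates. For $k=1$ or $k=q$ they are absorbed into $x$ or $\psi$, whose norms do not increase.

Hence the $k$-th term of $\mathcal L(U,V)$ is at most $\eta G_{k-1}$, and $G_k\le(1+\eta)G_{k-1}$. Summing gives
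$$\mathcal L(U,V)\le\big((1+\eta)^q-1\big)G(U)\le(e^{\varepsilon/4}-1)\,G(U).\tag{4}$$

**Step 2: the range after gain normalization.** Let $W$ be gain-normalized, with $G(W)\le1$. At any hidden neuron $i$, some input in the unit ball and some gates produce the value $\pm1$. Close all other gates of its layer. For an input neuron, take $x=e_i$ instead. It follows that, for $l<k$ and all gates,
$$\text{every entry of }W_{l+1}\Lambda_{l+1}\cdots W_k\text{ has magnitude at most }1.\tag{5}$$
For $k=q$, each row moreover has output norm at most 1. In particular all weights lie in $[-1,1]$.

Let $U$ differ from $W$ by at most $\tau$ in each entry. Let $\phi_k$ be the largest magnitude of a coordinate of $xU_1\Lambda_1\cdots U_k$, over all gates and $\|x\|\le1$, with $\phi_0=1$. Telescoping and (5) give
$$\phi_k\le1+n^2\tau\sum_{l<k}\phi_l,$$
so $\phi_k\le(1+n^2\tau)^k$. In the same way,
$$\mathcal L(W,U)\le n^2\tau\sum_{l<q}\phi_l\le(1+n^2\tau)^q-1\le e^{\varepsilon/4}-1.$$

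With Lemma 1 this proves part 3, since $[-1,1]$ contains at most $16qn^2/\varepsilon+1$ multiples of $\tau$.

For part 1, let $U$ be $W$ with its small weights set to zero. Then $G(U)\le e^{\varepsilon/4}$. By (4), the total error is at most $e^{\varepsilon/2}-1\le\varepsilon$. Rounding keeps nonzero magnitudes in $[\tau,1]$, because both endpoints are floats.

**Step 3: the range after ENorm.** Write $G=G(W)$. Divide each layer by $G^{1/q}$, apply gain normalization, and multiply back. By Step 2, this gives a rescaling of $W$ with all magnitudes at most $G^{1/q}$. The minimum energy is therefore at most $qn^2G^{p/q}$, and so $\omega\le2qn^2G^{1/q}$.

Let $W$ now denote the weights after ENorm, and $U$ the same weights with the small ones set to zero. There are at most $n^{q+1}$ input-output paths, so
$$\mathcal L(W,U)\le qn^{q+1}\omega^{q-1}\tau\le\frac\tau\omega(2qn^3)^{q+1}G\le\frac\varepsilon4G.$$
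By (4), the total error is at most $(e^{\varepsilon/2}-1)G\le\varepsilon G$. Finally,
$$\log_2(\Omega/\tau)\le(q+1)\log_2(2qn^3)+\log_2(1/\varepsilon)+4,$$
which gives the word length. ∎

### A.3 Proof of Theorem 3

With probability at least $1-\delta$, all block matrices satisfy (3) with $\eta=\varepsilon/(32K)$. Correct the biases as in Lemma 1, and replace the blocks one at a time.

Consider a block with matrix $M$ and rounding $\hat M$, between layers $l<k$. Let $G$ be the current gain, and $U$ the current full matrix between these two layers. Take $x$ and $\psi$ of norm at most 1. As in Lemma 1, the change in $xJ_\Lambda\psi$ has the form
$$\sum_{(a,a')}u_a(\hat M-M)v_{a'},$$
and so does the change in $f(x)\psi$. The sum runs over the matched groups. The vector $u$ is $x$ propagated through gates up to and including layer $l$, and $v$ is $\psi$ propagated backward through gates down to and including layer $k$. For general $x$, the estimates below scale with $\|x\|$.

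By (3), the sum has magnitude at most $\eta\Sigma$, where $\Sigma=\sum|u_aP_{S_a}MP_{T_{a'}}v_{a'}|$ for suitable sets $S_a,T_{a'}$.

Draw an independent uniform sign $\zeta_a$ for each matched pair. Let $t$ equal $\zeta_a$ on $T_{a'}$. Let $s$ equal $\pm\zeta_a$ on $S_a$, with the sign that makes the corresponding term nonnegative. Set both vectors to zero elsewhere. Unmatched pairs cancel in expectation, so
$$\Sigma=\mathbb E\,[u\operatorname{Diag}(s)U\operatorname{Diag}(t)v]\le4\max_{S,T}|uP_SUP_Tv|.$$

Close all gates strictly between layers $l$ and $k$, and keep the others. Let $Z(S,T)$ be the gated output, paired with $\psi$, when these two layers are further restricted to $S$ and $T$. Then $|Z(S,T)|\le G$. The combination
$$Z(S,T)-Z(S,\emptyset)-Z(\emptyset,T)+Z(\emptyset,\emptyset)$$
retains exactly the paths that visit both layers, so it equals $uP_SUP_Tv$. Hence $\Sigma\le16G$.

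Each replacement thus costs at most $16\eta G$ and multiplies the gain by at most $1+16\eta$. The total error is at most $((1+16\eta)^K-1)G(W)\le\varepsilon G(W)$. ∎

## Appendix B: Proof of Theorem 4

For parts 1 and 3, let $W_1$ be a unit column vector $w\in\mathbf R^n$, and let every later layer be the scalar 1. Then $G(W)=1$. If $d(W,V)\le\varepsilon$, then $\|w-tV_1\|_2\le1/6$ for some real $t$.

**Part 1.** Put $L=\lfloor\log_4n\rfloor$. For $s=0,\dots,L-1$, give $w$ a set of $4^s$ coordinates equal to $\nu_s=2^{-s}/\sqrt L$. The other coordinates are zero. The intervals $(\frac34\nu_s,\frac54\nu_s)$ are disjoint. If $|\mathbb F|\le L/2$, then $t\mathbb F$ misses at least $L/2$ of them. Each missed interval adds at least $1/(16L)$ to the squared error. The total is at least $1/32>1/36$, a contradiction.

**Part 3.** Take $w=(1/\sqrt2,\nu,\dots,\nu)$ with $\nu=1/\sqrt{2(n-1)}$, and let $h=|t|\tau$. The first coordinate forces $hQ>1/2$. If $h\ge2\nu$, each other coordinate has error at least $\nu$, for a total error of at least $1/\sqrt2$. Hence $h<2\nu$ and $Q>1/(4\nu)$.

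**Part 2.** Let $R_\theta$ be the planar rotation by $\theta$, and put
$$A=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&1\\0&-1\end{pmatrix}.$$
For $\theta\in[0,1]^q$, define $W^\theta$ by $W_1=R_{\theta_1}A$, $W_q=BR_{\theta_q}$ and $W_k=BR_{\theta_k}A$ in between. Since $A\Lambda B=\operatorname{Diag}(\lambda_1,\lambda_2-\lambda_3)$, the gain is 1.

At each hidden layer the gates can produce either the identity or a reflection, and a reflection reverses the later rotations. Thus, for $\gamma=\theta-\theta'$,
$$d(W^\theta,W^{\theta'})\ge\max_{s\in\{\pm1\}^q}\big|e^{\mathrm i\langle s,\gamma\rangle}-1\big|.$$

Suppose that one network $V$ is within $\varepsilon$ of both. Then each $\langle s,\gamma\rangle$ is within $\pi\varepsilon$ of a multiple of $2\pi$. Changing one sign moves $\langle s,\gamma\rangle$ by at most 2, so this multiple is the same for all $s$. Comparing $s$ with $-s$ shows that it is zero. Hence $\|\gamma\|_1\le\pi\varepsilon$.

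The parameters served by one $V$ therefore have volume at most $(2\pi\varepsilon)^q/q!\le(18\varepsilon/q)^q$. There are at most $|\mathbb F|^{9q}$ networks $V$, and together they serve $[0,1]^q$. This proves part 2.

The matching upper bounds are parts 1 and 3 of Theorem 1, with $\delta=1/2$. ∎

## Appendix C: Proof of Theorem 5

We use three classical results.

- **(a)** The edges of a loopless multigraph can be partitioned into $j$ forests if $|F|\le j\operatorname{rk}F$ for every edge set $F$ (Nash-Williams, 1964).
- **(b)** For complex $c_h$, one has $\int_{-T}^T|\sum_{h\le N}c_hh^{\mathrm it}|^2dt\le C(T+N)\sum_h|c_h|^2$ (Iwaniec and Kowalski, 2004, Theorem 9.1).
- **(c)** For fixed $0<\beta<j$ there is $c>0$ such that $\sum_{x\le X}x^{\mathrm it}=O(X^{1-c})$ uniformly for $X^\beta\le|t|\le X^j$. This follows from van der Corput's estimate for $|t|\le X$ and Vinogradov's for $|t|\ge X$ (Iwaniec and Kowalski, 2004, Chapter 8).

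**Step 1: coordinates for rescaling classes.** Let $\mathcal Z\subset\mathbf R^E$ be the space of signed flows conserved at every hidden neuron. Write $r=\dim\mathcal Z$, and let $\Pi$ be the orthogonal projection onto $\mathcal Z$. The vectors that rescalings add to $\ln|W|$ are exactly those of $\mathcal Z^\perp$.

The indicators of input-output paths span $\mathcal Z$. Indeed, adding a large multiple of their sum makes any flow nonnegative, and a nonnegative flow decomposes into paths.

We also use two standard facts about cycle spaces. The flows supported on $F$ form a subspace $\mathcal Z_F$ of dimension $r_F=|F|-\operatorname{rk}F$. The values of a flow outside a spanning tree are linear coordinates on $\mathcal Z$.

We assume throughout that $W$ has no zero entry. Preimages of null sets under $W\mapsto\Pi\ln|W|$ are null, and likewise for the projection $\Pi_F$ onto $\mathcal Z_F$.

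**Step 2: the converse.** Opening a single path shows that corresponding path products of $W$ and $V$ differ by at most $d(W,V)$. When $d(W,V)$ is small, $V$ therefore has no zero entry, and Step 1 gives
$$\|\Pi\ln|W|-\Pi\ln|V|\|\le C_W\,d(W,V).$$
The same bound then holds for $\Pi_F$.

Choose $F$ attaining $\alpha$, so that $|F|=\kappa r_F$. The point $\Pi_F\ln|V|$ depends only on the weights in $F$, so it takes $O(2^{m|F|})$ values. For $\gamma>0$, their $2^{-(\kappa+\gamma)m}$-neighborhood in $\mathcal Z_F$ has measure $O(2^{-\gamma mr_F})$. This is summable in $m$. The Borel–Cantelli lemma, applied for each rational $\gamma>0$, proves part 2.

**Step 3: random grid points.** Write $\alpha=j/i$ with positive integers $i<j$, and put $L=j-i+1$. Replace every edge by $i$ parallel copies and apply (a). This gives $j$ forests, with every original edge in $i$ of them. Extend them to spanning trees, and let $B_1,\dots,B_j$ be the complements of these trees. Every edge lies in at most $L-1$ of the sets $B_s$.

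Let $X$ be a large power of two, and put $T=X^j$. For each edge, let $|V_e|$ be a product of $L$ uniform elements of $\{1/X,2/X,\dots,1\}$, with all factors independent. Then $|V_e|\in\mathbb I_{L\log_2X}$. The law $\mu$ of $\Pi\ln|V|$ has characteristic function
$$\hat\mu(t)=\prod_{e\in E}D(t_e)^L\quad(t\in\mathcal Z),\qquad D(t)=\frac1X\sum_{x=1}^X(x/X)^{\mathrm it}.$$

If the factors were uniform on $(0,1)$, the characteristic function would be $\hat\rho(t)=\prod_e(1+\mathrm it_e)^{-L}$. This is integrable on $\mathcal Z$, because $L\ge2$ and $B_1$ gives coordinates. The corresponding law thus has a continuous density $\rho$. It is positive almost everywhere on $\Pi((-\infty,0)^E)$, since the law before projection has positive density on that orthant.

**Step 4: a Fourier estimate.** Constants may now depend on the architecture and on $i,j$. We claim that, for some $c>0$,
$$\int_{t\in\mathcal Z,\ \|t\|\le T}|\hat\mu-\hat\rho|^2\,dt=O(X^{-c}).\tag{6}$$

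Put $\beta=1/(r+2)$. Comparing the sum with an integral gives
$$|D(t)-(1+\mathrm it)^{-1}|\le(2+|t|\ln X)/X.$$
The region $\|t\|\le X^\beta$ therefore contributes $O(X^{-1}\ln^2X)$. Outside it, $|\hat\rho|=O(X^{-\beta})$, so the integral of $|\hat\rho|^2$ is $O(X^{-\beta})$.

It remains to integrate $|\hat\mu|^2$ over $X^\beta<\|t\|\le T$. There, some edge has $X^{\beta/2}\le|t_e|\le X^j$, and (c) gives $|D(t_e)|^2=O(X^{-c'})$ for some $c'>0$. We use $|D|\le1$, the choice of the $B_s$, and the inequality of arithmetic and geometric means:
$$|\hat\mu(t)|^2\le CX^{-c'}\prod_{s=1}^j\prod_{e\in B_s}|D(t_e)|^2\le\frac{CX^{-c'}}j\sum_{s=1}^j\prod_{e\in B_s}|D(t_e)|^{2j}.$$
In the coordinates given by $B_s$, the integral of the $s$-th product is at most $C(\int_{-T}^T|D|^{2j})^r$.

Up to a factor of modulus one, $D(t)^j=\sum_{h\le T}c_hh^{\mathrm it}$, with $c_h\ge0$ and $\sum c_h=1$. The divisor bound gives $c_h\le X^{o(1)}/T$. By (b), $\int_{-T}^T|D|^{2j}\le X^{o(1)}$. This proves (6).

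**Step 5: achievability.** Choose a Schwartz function $\chi$ on $\mathcal Z$ such that $\hat\chi$ is supported in the unit ball and $\hat\chi(0)=1$. Put $\chi_T(z)=T^r\chi(Tz)$. By (6) and Plancherel's theorem,
$$\|\mu*\chi_T-\rho*\chi_T\|_2^2=O(X^{-c}).$$
Also $\rho*\chi_T\to\rho$ uniformly, since $\hat\rho$ is integrable.

Call $z$ *bad* if no atom of $\mu$ lies within $X/T$ of it. At a bad point,
$$|\mu*\chi_T(z)|\le T^r\sup_{\|y\|\ge X}|\chi(y)|=o(1).$$
By Chebyshev's inequality, for each $\gamma>0$ the bad points with $\rho(z)\ge\gamma$ have measure $O_\gamma(X^{-c})$. This is summable over the powers of two. Hence, for almost every $W$, the point $\Pi\ln|W|$ is bad for only finitely many $X$.

Given a large $m$, take $X=2^{\lfloor m/L\rfloor}$. Choose magnitudes $|V|$ that produce a nearby atom, and give $V$ the signs of $W$. Then $V\in\mathbb I_m^E$. By Step 1, some rescaling of $V$ differs from $W$ by $O(X^{1-j})$ in each entry. By Lemma 1, $V$ is an $O(2^{-m(j-1)/L})$-copy of $W$.

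Finally, multiply $i$ and $j$ by a common integer tending to infinity. Then $(j-1)/(j-i+1)\to\kappa$, and a countable union of null sets is null. This proves part 1. ∎

**Arboricity of regular architectures.** Charge each edge of layer $k$ to its head with weight $(q-k)/(q-1)$ and to its tail with weight $(k-1)/(q-1)$. The root receives nothing, and every hidden neuron receives $qg/(q-1)$. A connected $F$ that meets the root therefore has $|F|\le\frac{qg}{q-1}\operatorname{rk}F$, with equality for $F=E$.

A connected $F$ that avoids the root has $\operatorname{rk}F+1$ vertices, each of degree at most $2g$. One of them has no incoming edge in $F$, and another has no outgoing edge. Hence $|F|\le g\operatorname{rk}F$. Summing over connected components gives $\alpha=qg/(q-1)$.
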